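# Testing homogeneity of proportions from sparse binomial data with unknown stopping rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider testing the homogeneity of a large number of binomial proportions when each sample size may have been determined by an unknown stopping rule, and only the final counts and sizes are reported. One interim look per group can drive the Type I error of Cochran's test, and of the tests of Park (2019), to one. We propose a self-normalized version of the Potthoff–Whittinghill test that has asymptotic level $\alpha$ uniformly over all proportions and all stopping rules. Against heterogeneity that is small in each group, it is asymptotically uniformly most powerful among all tests that withstand even one interim look. We also determine the minimax separation rate, up to constants for sparse data and up to logarithms in general. Unlike the rate for fixed sample sizes, it grows with the imbalance of the design.

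**keywords**: Homogeneity of proportions; minimax rate; optional stopping; power envelope; sparse data

## 1 Introduction

A meta-analysis of a rare event usually starts from a table that gives the number of patients and the number of events in each study. The numbers of patients can be very unequal. In the rosiglitazone data of Nissen and Wolski (2007), most control arms have fewer than 400 patients and two have more than 2500. Park (2019) developed tests of homogeneity for such sparse and unbalanced data. In his simulations no test dominated the others, and the classical test of Potthoff and Whittinghill (1966) was sometimes far behind. These comparisons treat the sample sizes as constants. The table, however, does not say *why* a study is small. It may have been planned that way, or it may have been stopped because of its outcomes. We ask how much heterogeneity can be detected by a test that must be valid in both cases, and which test is then the best.

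Hughes et al. (1992) showed that stopping rules can create artificial heterogeneity in overviews of group sequential trials. Optimality theory for homogeneity tests has developed separately, with fixed sample sizes. Cai et al. (2023) and Kania et al. (2025) prove that debiased chi-square statistics, closely related to Park's, attain minimax rates. On the sequential side, Kaufmann and Koolen (2021) and Turner et al. (2024) give martingale methods for several samples that remain valid under optional stopping. Adusumilli (2023) obtains power envelopes after a sequential experiment with a given rule, and Adusumilli et al. (2026) study empirical Bayes estimation from many experiments with unknown rules. We know of no power envelope or minimax rate for testing the homogeneity of many groups with unknown rules.

In this paper, we obtain both. Write $\|\boldsymbol\pi-\bar{\boldsymbol\pi}\|_{\mathbf n}^2=\sum n_i(\pi_i-\bar\pi)^2$ for the distance that Park's statistic estimates, where $\bar\pi$ is the average of the $\pi_i$ weighted by size. We show that, when the deviations are individually small, only $\sum n_i(n_i-1)(\pi_i-\bar\pi)^2$ remains detectable. All other evidence of heterogeneity can be reproduced under the null hypothesis by an explicit rule with one interim look. As a result, one test does dominate once stopping is allowed for, and it uses the Potthoff–Whittinghill weights. We also show that for $k$ groups with sizes in $[a,b]$ and $\bar\pi\le p$, where $1/(ka)\le p\le\sqrt k/b$, the smallest detectable value of Park's distance changes from

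$$\frac1a+p\sqrt k\qquad\text{to}\qquad \frac1a+\min\Big\{\frac ba\,p\sqrt k,\ b^{1/2}p^{3/2}k^{3/4}\Big\}.$$

Several of our tools are borrowed. The Krawtchouk martingales are classical (Schoutens (2000)), and Kania et al. (2025) use the same polynomials in lower bounds based on mixtures, in the tradition of Ingster and Suslina (2003). The orthogonality between stopped martingales and scores of the stopping mechanism is familiar from coarsening at random (Gill et al. (1997)). That orthogonality suggests the form of our envelope. It does not prove it, because our alternatives need not be contiguous to any null distribution with fixed sizes.

Section 2 contains the model and the results, Section 3 two numerical examples, and Section 4 some remarks. The longer proofs are in the Appendix.

## 2 Testing the homogeneity of proportions with unknown stopping rules

There are $k$ independent groups. Group $i$ produces independent Bernoulli$(\pi_i)$ outcomes until an almost surely finite stopping time $n_i\ge2$. The decision to stop may use the past outcomes of that group and independent randomization, and different groups may use different rules. We observe only $n_i$ and the number of events $X_i$. Let $N=\sum n_i$, $X_+=\sum X_i$, $\hat\pi_i=X_i/n_i$ and $\hat{\bar\pi}=X_+/N$. The hypothesis is

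$$H_0:\ \pi_1=\cdots=\pi_k=\pi\in(0,1),\qquad\text{with $\pi$ and the stopping rules unknown.}$$

A *one-look rule* first draws two sizes $s\le t$ independently of the outcomes. After $s$ outcomes it stops with a probability that depends on $s$, $t$ and the number of events so far. Otherwise it stops at $t$.

Our asymptotic statements concern triangular arrays, so every parameter may depend on $k$. We write $(t)_m=t(t-1)\cdots(t-m+1)$ and $\bar\Phi=1-\Phi$. The level $\alpha\in(0,1/2)$ is fixed, and $z_{1-\alpha}$ is the standard normal quantile.

### 2.1 Failure of Cochran's Test and its Modifications

Let $\xi_1,\xi_2,\ldots$ be the outcomes of one group, with partial sums $S_t$. For $p\in(0,1)$ and $\theta=p(1-p)$, define the Krawtchouk polynomials $h_m(t)=h_m(t,S_t)$ by

$$\sum_{m\ge0}z^mh_m(t)=\prod_{j=1}^t\Big(1+z\,\frac{\xi_j-p}{\theta}\Big).\tag{1}$$

Then $\theta h_1(t)=S_t-tp$ and $2\theta^2h_2(t)=Y(t,S_t;p)$, where

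$$Y(t,x;p)=x(x-1)-2(t-1)px+t(t-1)p^2 .$$

We use the last formula for all real $p$, and put $Y_i(p)=Y(n_i,X_i;p)$. Direct expansion gives

$$\frac{Y(t,x;p)}{t-1}=\frac{(x-tp)^2}{t}-\frac{x(t-x)}{t(t-1)},\tag{2}$$

$$Y(t,x;p')=Y(t,x;p)-2(t-1)(p'-p)(x-tp)+(t)_2(p'-p)^2.\tag{3}$$

**Lemma 1.** *In parts 1–4, let the outcomes be Bernoulli$(p)$.*

1. *For $m\ge1$, $h_m(t)$ is a martingale in $t$ with mean zero, and $E\,h_m(t)h_l(t)=\binom tm\theta^{-m}I(m=l)$.*
2. *The likelihood ratio of $Binomial(t,p+\delta)$ to $Binomial(t,p)$ is $\sum_{m\ge0}\delta^mh_m(t)$.*
3. *For $s\le t$, $\binom tmE[h_m(s)\mid S_t]=\binom smh_m(t)$.*
4. *$Y(t,S_t;p)\ge-4t\theta$.*
5. *If $X\sim Binomial(t,\pi)$ and $\theta_\pi=\pi(1-\pi)$, then for every real $p$,*
$$EY(t,X;p)=(t)_2(\pi-p)^2,\qquad Var\,Y(t,X;p)=2(t)_2\theta_\pi^2+4t(t-1)^2\theta_\pi(\pi-p)^2 .$$

*Proof.* By (1), $h_m(t)$ is the $m$th elementary symmetric polynomial in $t$ independent centered variables of variance $1/\theta$. This gives part 1, and exchangeability gives part 3. For part 2, put $z=\delta$ in (1). In part 4 we may assume $p\le1/2$ by symmetry. The claim is clear for $x=0$. For $x\ge1$ and $y=(t-1)p$,
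$$Y\ge(x-1-y)^2+(x-1)-2y\ge-2tp\ge-4t\theta .$$
Part 5 follows from (3), expanded around $\pi$, and part 1. ∎

Cochran's (1954) statistic and Park's statistic are

$$T_S=\frac{\sum n_i(\hat\pi_i-\hat{\bar\pi})^2}{\hat{\bar\pi}(1-\hat{\bar\pi})},\qquad 
T=\sum n_i(\hat\pi_i-\hat{\bar\pi})^2-\sum\frac{n_i}{n_i-1}\Big(1-\frac{n_i}N\Big)\hat\pi_i(1-\hat\pi_i).$$

Park's test $T_\chi$ standardizes $T_S-k$. His tests $T_{new1}$ and $T_{new2}$ divide $T$ by two different estimates of its standard deviation. The effect found by Hughes et al. (1992) takes the following form here.

**Theorem 1.** *Fix $\pi\le1/2$ and integers $4\le a<b$ and $j$ with $1+(a-1)\pi<j\le a$. Suppose that $H_0$ holds, and that each group stops at $a$ if it has at least $j$ events by then, and at $b$ otherwise. Then Cochran's test, $T_\chi$, $T_{new1}$ and $T_{new2}$ all reject with probability tending to one as $k\to\infty$.*

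*Proof.* See Appendix. ∎

**Remark 1.** By (2), $T$ is essentially $\sum Y_i/(n_i-1)$. The proof shows that a term $w(n_i)Y_i(\pi)$ has mean zero under all one-look rules only if $w$ is constant. Constant $w$ gives the statistic of Potthoff and Whittinghill (1966); see also Tarone (1979).

### 2.2 New Test

The martingale property alone does not give a valid test. Stopping changes the variance of $Y_i$, an unbounded rule can change its mean, and estimating $\pi$ need not be negligible. We therefore self-normalize, check that no group dominates, and take the worst case over an interval for $\pi$, as in Berger and Boos (1994).

For $\eta\in(0,1)$, let

$$V(p)=\sum_{i=1}^kY_i(p)^2,\qquad \mathcal I=\Big\{p\in[0,1]:|X_+-Np|\le\eta^{-1}\sqrt{Np(1-p)}\Big\}.$$

The test $\phi_\eta$ rejects $H_0$ if $\max_in_i\le\eta N$ and, for every $p\in\mathcal I$,

$$\sum_{i=1}^kY_i(p)>z_{1-\alpha}\sqrt{V(p)}\quad\text{and}\quad\max_i\big\{|Y_i(p)|+4n_ip(1-p)\big\}\le\eta\sqrt{V(p)}.\tag{4}$$

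**Theorem 2.** *There is a constant $C$, depending only on $\alpha$, such that under $H_0$, for every $k$, every $\pi$ and all stopping rules,*
$$P(\phi_\eta\text{ rejects})\le\alpha+C\sqrt\eta .$$

*Proof.* See Appendix. ∎

The theorem needs no moment condition on the stopping times and no lower bound on the expected counts. We write $\phi^*$ for the test with $\eta=1/\log k$.

### 2.3 Comparison of Powers

We evaluate power at alternatives in which no group uses its outcomes to stop. First let the pairs $(n_i,\pi_i)$ be drawn independently from a population of studies, and let $X_i\sim Binomial(n_i,\pi_i)$ given the pair. Size and proportion may depend on each other in any way. For a generic pair $(n,\pi)$, put

$$\bar\pi=\frac{E(n\pi)}{En},\qquad\bar\theta=\bar\pi(1-\bar\pi)>0,\qquad
\mu=\frac{\sqrt k\;E\{n(n-1)(\pi-\bar\pi)^2\}}{\bar\theta\sqrt{2E\{n(n-1)\}}}.$$

Let $b$ be the largest possible value of $n$, and let $m_0=\min(b,\lceil\log k\rceil)$. We measure the individual deviations and the imbalance by

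$$\epsilon=\operatorname{ess\,sup}\ \max\Big\{\frac{|\pi-\bar\pi|}{\bar\theta},\frac{n(\pi-\bar\pi)^2}{\bar\theta}\Big\},\qquad
\kappa=\max_{0\le m<m_0}\frac{(b-m)E(n)_m}{E(n)_{m+1}}.$$

Always $1\le\kappa\le1/P(n=b)$. If $En\ge2\log k$, then also $\kappa\le2b/En$, because $(n)_m$ and $n-m$ are nonnegatively correlated. Thus $\kappa$ can stay bounded however small the smallest groups are. The following theorem is our main result.

**Theorem 3.** *Suppose that*
$$\kappa^2\epsilon\log k\to0.\tag{5}$$

1. *For each large $k$ there is a one-look rule with the following property. If a sequence of tests has rejection probability at most $\alpha+o(1)$ when all $\pi_i=\bar\pi$ and every group uses this rule, then its power is at most $\bar\Phi(z_{1-\alpha}-\mu)+o(1)$.*
2. *If $\liminf\mu>0$, the power of $\phi^*$ is $\bar\Phi(z_{1-\alpha}-\mu)+o(1)$.*

*Proof.* See Appendix. ∎

Combining Theorems 2 and 3, we obtain the following.

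**Corollary 1.** *The test $\phi^*$ has asymptotic level $\alpha$ uniformly over all stopping rules. Let $\phi$ be any test with asymptotic level $\alpha$ uniformly over $\pi$ and over one-look rules. Along every sequence of populations satisfying (5) and $\liminf\mu>0$,*
$$\limsup_{k\to\infty}\ \{\text{power of }\phi-\text{power of }\phi^*\}\le0 .$$
*If (5) holds and $\mu\to0$, the power of $\phi$ is at most $\alpha+o(1)$.*

**Remark 2.** Condition (5) allows both sparsity and growing imbalance. Let $0<\gamma<1/2$. If $\kappa$ is bounded, $b\bar\theta=k^{-\gamma}$ and $|\pi-\bar\pi|=k^{\gamma/2-1/4}\bar\theta$, then (5) holds and $\mu\asymp1$. For a second example, take two equally likely sizes $a$ and $b$ with $a\bar\theta\asymp1$ and $b/a\asymp k^\gamma$. Let $\pi=\bar\pi\pm k^{(\gamma-1)/4}\bar\theta$ in the small groups and $\pi=\bar\pi$ in the large ones. Then (5) holds and $\mu\to0$. No valid test detects this alternative, although Park's distance is of order $k^{\gamma/2}$ times the null standard deviation of $T$ for fixed sizes.

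**Remark 3.** If $n$ and $\pi$ are independent, the rule constructed in the proof ignores the outcomes. The bound in part 1 then applies also to tests that are valid only for fixed sizes. For such alternatives, protection against stopping costs no asymptotic power.

**Remark 4.** The factor $\log k$ in (5) cannot be replaced by a smaller power of $\log k$. Take equally likely sizes $a=k^3$ and $b=k^4$, and let $\epsilon=(\log\log k)^3/\log k$. Let $\pi=\frac12\pm\frac12\sqrt{\epsilon/a}$ in the small groups and $\pi=\frac12$ in the others. Then $\kappa\le2$ and $\mu\to0$. Reject when the range of $\{2X_i/\sqrt a:n_i=a\}$ exceeds $2\sqrt{2\log(2k/\alpha)}$. By Hoeffding's inequality and a union bound, this test has level $\alpha$ for all stopping rules. Under the alternative, the Berry–Esseen theorem and the usual expansion of normal maxima show that the range is at least $2\sqrt{2\log k}+2\sqrt\epsilon-O_p(\log\log k/\sqrt{\log k})$. The power therefore tends to one.

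We next drop all restrictions on individual deviations and return to Park's distance. Given integers $2\le a\le b$ and a number $p$, let $\mathcal A(D)$ consist of all fixed designs and proportions with

$$a\le n_i\le b,\qquad\bar\pi=\frac1N\sum n_i\pi_i\le p,\qquad\|\boldsymbol\pi-\bar{\boldsymbol\pi}\|^2_{\mathbf n}\ge D .$$

Fix $\beta\in(0,1-\alpha)$. Let $D^*$ be the infimum of those $D$ for which some test has level $\alpha$ under $H_0$, for all $\pi$ and all stopping rules, and has power at least $1-\beta$ throughout $\mathcal A(D)$. Define

$$r(x)=\frac1a+\min\Big\{\frac ba\,p\sqrt k,\ \ b^{1/2}p^{3/2}k^{3/4},\ \ x\,pk\Big\}.$$

**Theorem 4.** *There are positive constants $c$, $C$ and $k_0$, depending only on $\alpha$ and $\beta$, such that the following hold for $k\ge k_0$ and $1/(ka)\le p\le1/2$.*

1. *If $bp\le\sqrt k$, then $c\,r(1)\le D^*\le C\,r(1)$.*
2. *In general, $c\,r(1/\log k)\le D^*\le C\,r(\log(2b/a))$.*
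3. *If the level is required only for fixed sample sizes, the corresponding infimum lies between $c\,(1/a+p\sqrt k)$ and $C\,(1/a+p\sqrt k)$.*

*The upper bounds are attained by tests that do not depend on $p$.*

*Proof.* See Appendix. ∎

Part 3 is routine and is included for comparison. In units of $p$, its rate is $\sqrt k$ whenever $ap\ge k^{-1/2}$, whatever the imbalance. With unknown stopping rules, the rate becomes $k^{3/4}$ when the expected counts range from $k^{-1/2}$ to $1$. It becomes $k$ when they range from $1$ to $\sqrt k$. In the last case the groups must deviate, on average, by an amount comparable to their own standard errors.

## 3 Numerical Examples

Both examples evaluate formulas from this paper; we ran no simulations.

In Theorem 1, take $\pi=0.01$ and $b=200$, and stop a group at $a=50$ if it has had two or more events. About 9% of the groups stop early. Formula (6) in the Appendix gives $T_S/k\to1.34$. The usual index $I^2=1-(k-1)/T_S$ therefore attributes about 25% of the variation to heterogeneity, although there is none.

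Setup 10 of Park (2019) has $k=2000$, with 250 groups of each size $2,4,\ldots,256$. The proportions are $\pi_i=0.01(1+\Delta e_i)$, with the $e_i$ equally spaced in $[-1,1]$, and we take the $e_i$ to increase with the size. Then $E\{n(n-1)\}=10858.75$, $\bar\pi=0.01(1+0.633\Delta)$ and $\mu=0.01906\Delta^2/\bar\theta$.

| $\Delta$ | $T_{new1}$ | $T_{new2}$ | PW | $\bar\Phi(z_{0.95}-\mu)$ |
|---|---|---|---|---|
| 0.2 | 0.055 | 0.050 | 0.055 | 0.057 |
| 0.4 | 0.164 | 0.101 | 0.081 | 0.081 |
| 0.6 | 0.458 | 0.278 | 0.122 | 0.127 |
| 0.8 | 0.840 | 0.650 | 0.200 | 0.205 |
| 1.0 | 0.985 | 0.933 | 0.309 | 0.323 |

*Table 1: Powers reported in Table 10 of Park (2019), and the envelope of Theorem 3. PW is the Potthoff–Whittinghill test.*

The low powers of PW agree closely with the envelope. Since $\epsilon$ is not small in this setup, the last column is an illustration and not a finite-sample bound. In the regime of Theorem 3, a test can exceed the envelope only by losing its level under some one-look rule.

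## 4 Concluding Remarks

We studied the homogeneity of many proportions when the reasons for the observed sample sizes are unknown. Tests that give small groups more than the Potthoff–Whittinghill weight gain power from features of the data that stopping alone can produce. Under (5), removing those features leaves a single signal, and $\phi^*$ attains the resulting envelope.

The loss comes from not knowing the planned sizes. If a size is registered for each group in advance, and one rejects only when every group has its registered size, then any test for fixed sizes keeps its level.

Our results have three limitations. Theorem 4 leaves logarithmic factors open when $bp>\sqrt k$. Theorem 2 does not cover rules that stop one group because of the outcomes of another. Finally, the safeguards in $\phi^*$ were chosen for the proofs, and they may be conservative when $k$ is moderate.

## Appendix

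### A Proof of Theorem 1

Take $p=\pi$ in Lemma 1 and write $u=X-n\pi$ for a generic group. By optional stopping and the law of large numbers, $\hat{\bar\pi}\to\pi$ in probability. Using (2), we get

$$T_S/k\to\theta^{-1}E(u^2/n),\qquad T/k\to E\{Y(n,X;\pi)/(n-1)\}.$$

For a martingale $M_t$ with mean zero and any weight $w$, optional stopping gives
$$E\{w(n)M_n\}=\{w(a)-w(b)\}\,E(M_a;S_a\ge j).$$
Let $g(\pi)=P_\pi(S_a\ge j)$. Then $g'=a\binom{a-1}{j-1}\pi^{j-1}(1-\pi)^{a-j}$ and $\theta g''=\{j-1-(a-1)\pi\}g'$. By part 2 of Lemma 1,
$$E(S_a-a\pi;S_a\ge j)=\theta g',\qquad E\{Y(a,S_a;\pi);S_a\ge j\}=\theta^2g''.$$
Since $u^2-n\theta=Y+(1-2\pi)u$, it follows that

$$\frac{T_S}k\to1+\Big(\frac1a-\frac1b\Big)\{j-(a+1)\pi\}g'>1,\qquad
\frac Tk\to\Big(\frac1{a-1}-\frac1{b-1}\Big)\theta^2g''>0.\tag{6}$$

Cochran's critical value is $k+O(\sqrt k)$. Park's three variance estimates are $O_p(k)$ and are positive with probability tending to one. The theorem follows. ∎

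### B Proof of Theorem 2

We may assume that $\eta$ is smaller than a constant depending on $\alpha$. We may also assume $k\ge1/\eta$, since otherwise the test never rejects. Put $L=\eta^{-1/2}$ and $\theta=\pi(1-\pi)$.

For independent positive random variables $W_1,\ldots,W_k$, let $M=\inf\{x:\sum P(W_i>x)\le L\}$. Then $M>0$ and
$$\sum P(W_i>M)\le L\le\sum P(W_i\ge M).$$
By independence and Chebyshev's inequality, outside an event of probability at most $e^{-L}+1/L$,

$$\max_iW_i\ge M\quad\text{and}\quad\#\{i:W_i>M\}\le2L.\tag{7}$$

*Step 1: the interval contains $\pi$.* Apply (7) with $W_i=n_i$. Let $\tilde N=\sum\min(n_i,M)$ and $\nu=E\tilde N$. We have $\nu\ge LM$ and $Var\,\tilde N\le M\nu$, so $|\tilde N-\nu|\le\nu/2$ except with probability $4/L$. If the test rejects, (7) gives $N\le\tilde N+2L\eta N\le\tilde N+N/2$. Hence $\nu/2\le N\le3\nu$.

List the observed outcomes group after group, and continue the list with fresh outcomes. This is an i.i.d. Bernoulli$(\pi)$ sequence whose $N$th partial sum is $X_+$. By Kolmogorov's inequality, its centered partial sums up to time $3\nu$ are bounded in absolute value by $\eta^{-1}\sqrt{\nu\theta/2}$, except with probability $6\eta^2$. Therefore
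$$P(\text{reject},\ \pi\notin\mathcal I)\le C\sqrt\eta .$$

*Step 2: the event (4) at $p=\pi$.* Now apply (7) with $W_i=|Y_i|+4n_i\theta$, where $Y_i=Y_i(\pi)$. Put $\tilde Y_i=Y_iI(W_i\le M)$. Stop the martingale $Y(t,S_t;\pi)$ of group $i$ at the bounded time $\min(n_i,\lfloor M/(4\theta)\rfloor)$. The stopped value has mean zero and equals $Y_i$ when $W_i\le M$. By part 4 of Lemma 1, it is always at least $-M$. Hence $E\tilde Y_i\le MP(W_i>M)$, and $\sum E\tilde Y_i\le ML$.

Let $s^2=\max(\sum E\tilde Y_i^2,\ M^2/\eta^2)$. Since $Var\sum\tilde Y_i^2\le M^2s^2\le\eta^2s^4$, we have
$$\sum\tilde Y_i^2\ge\sum E\tilde Y_i^2-\sqrt\eta\,s^2$$
except with probability $\eta$. Suppose that this inequality, (4) and (7) all hold, and write $V=V(\pi)$. Then $V\ge M^2/\eta^2$ and $V\ge\sum\tilde Y_i^2$, so $V\ge(1-\sqrt\eta)s^2$. Consequently

$$\sum(\tilde Y_i-E\tilde Y_i)>z_{1-\alpha}\sqrt V-2L\eta\sqrt V-ML\ge z's,\qquad z'=(z_{1-\alpha}-3\sqrt\eta)(1-\sqrt\eta)^{1/2}>0.$$

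The summands on the left are independent, centered and bounded by $2\eta s$. Their total variance $s_0^2$ is at most $s^2$. If $s_0\ge\eta^{1/3}s$, the Berry–Esseen theorem bounds the probability of this inequality by $\bar\Phi(z')+C\eta^{2/3}$. Otherwise Chebyshev's inequality bounds it by $\eta^{2/3}/z'^2$. Since $\bar\Phi(z')\le\alpha+C\sqrt\eta$, the proof is complete. ∎

### C Proof of Theorem 3

Let $\ell=\log k\ge1$. We need a uniform bound on Krawtchouk series.

**Lemma 2.** *Let the outcomes be Bernoulli$(p)$ and let $0\le\omega\le1/2$. Put*
$$\varrho_t=\min\{\ell^{-1},(t\theta\ell)^{-1/2}\},\qquad H_t=\sum_{m\ge1}(\omega\theta\varrho_t)^m|h_m(t)|,\qquad G_t=\{|S_t-tp|\le4\sqrt{t\theta\ell}+4\ell\}.$$
*Then $H_t\le C\omega$ on $G_t$ and $E(1+H_t;G_t^c)\le Ck^{-3}$, where $C$ is an absolute constant.*

*Proof.* Let $u=S_t-tp$. For complex $w$ we have $|1+w|\le\exp(\operatorname{Re}w+|w|^2/2)$. Also $\sum_j(\xi_j-p)^2\le t\theta+|u|$. On $G_t$ and for $|z|=\theta\varrho_t$, the product in (1) therefore has modulus at most
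$$\exp\{\varrho_t|u|+\varrho_t^2(t\theta+|u|)/2\}\le e^{13}.$$
Cauchy's estimate gives $(\theta\varrho_t)^m|h_m(t)|\le e^{13}$, which proves the first claim. By part 1 of Lemma 1, $\|H_t\|_2\le\sum_{m\ge1}\omega^m\le1$. Bernstein's inequality gives $P(G_t^c)\le2k^{-6}$. The second claim follows from the Cauchy–Schwarz inequality. ∎

In the rest of this section, $p=\bar\pi$, $\theta=\bar\theta$ and $\delta=\pi-p$.

**Proof of part 1.** Let $F$ be the law of $n$. We take densities and norms with respect to the law $P_0$ under which $n\sim F$ and $X\sim Binomial(n,p)$. By Lemma 1, the alternative law $P$ of $(n,X)$ has density

$$f=1+\sum_{m\ge1}c_m(n)h_m(n),\qquad c_m(t)=E(\delta^m\mid n=t).$$

Put $d(t)=\min\{\epsilon\theta,\sqrt{\epsilon\theta/t}\}$, so that $|c_m(t)|\le d(t)^m$. The function $d(t)$ is nonincreasing and $t\,d(t)$ is nondecreasing. We use Lemma 2 with $\omega=(\kappa^2\epsilon\ell)^{1/2}\to0$. For large $k$ we have $\kappa d(t)\le\omega\theta\varrho_t$ for all $t$.

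For $1\le m\le m_0$, define

$$w_m(t)=\frac{(t)_m}{E(n)_m},\qquad\gamma_m=E\{w_m(n)c_m(n)\},\qquad R=\sum_{m=1}^{m_0}\gamma_mh_m(n).$$

The definition of $\kappa$ gives $w_m(t)\le(\kappa t/b)^m$, and hence $|\gamma_m|\le\{\kappa d(b)\}^m$. Thus

$$|f-1|\le H_n,\qquad|R|\le H_n.\tag{8}$$

*Step 1: a stopping rule reproduces $f-R$.* For $s\le t$ in the support of $F$, let

$$\psi_{s,t}=\sum_{m=1}^{m_0}w_m(t)\{c_m(s)-c_m(t)\}h_m(s).$$

Then $|\psi_{s,t}|\le2H_s$, which is at most $1$ on $G_s$ for large $k$. The rule draws two independent sizes from $F$ and orders them as $s\le t$. It stops at $s$ with probability $\{1+\psi_{s,t}I(G_s)\}/2$, and otherwise at $t$.

Let $Q$ be the resulting law of $(n,X)$ for Bernoulli$(p)$ outcomes. A pair of distinct sizes $\{t,t'\}$ is drawn with probability $2F(t)F(t')$. So the density of $Q$ on $\{n=t\}$ is

$$q=1+\sum_{t'>t}F(t')\,\psi_{t,t'}I(G_t)-\sum_{t'<t}F(t')\,E\{\psi_{t',t}I(G_{t'})\mid S_t\}.$$

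By Lemma 2, removing the indicators changes $q$ by $O(k^{-3})$ in $L^1$. For $t'<t$, part 3 of Lemma 1 gives

$$-E(\psi_{t',t}\mid S_t)=\sum_{m=1}^{m_0}w_m(t')\{c_m(t)-c_m(t')\}h_m(t).$$

This is the same expression as $\psi_{t,t'}$ for $t'>t$, and it vanishes for $t'=t$. Since $\sum_{t'}F(t')w_m(t')=1$, the expression for $q$ without indicators equals
$$1+\sum_{m=1}^{m_0}\{c_m(t)-\gamma_m\}h_m(t).$$
The terms of $f$ with $m>m_0$ vanish if $m_0=b$. Otherwise their sum has squared $L^2$ norm at most $\sum_{m>\ell}\epsilon^m=O(k^{-6})$. We conclude that

$$\|q-(f-R)\|_1=O(k^{-3}).\tag{9}$$

*Step 2: the size of $R$.* By orthogonality,

$$E_0R^2=\sum_{m=1}^{m_0}\frac{[E\{(n)_m\delta^m\}]^2}{m!\,\theta^mE(n)_m}.$$

The term $m=1$ vanishes by the definition of $\bar\pi$, and the term $m=2$ equals $\mu^2/k$. For $m\ge3$,

$$|E\{(n)_m\delta^m\}|\le(b-2)_{m-2}\,d(b)^{m-2}E\{(n)_2\delta^2\},\qquad E(n)_m\ge\frac{(b-2)_{m-2}}{\kappa^{m-2}}E(n)_2 .$$

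The first bound uses $(n-2)_{m-2}\le(b-2)_{m-2}(n/b)^{m-2}$ and $n|\delta|\le b\,d(b)$. Since $b\,d(b)^2\le\epsilon\theta$, the $m$th term is at most $2\mu^2(\kappa\epsilon)^{m-2}/(k\,m!)$. Therefore

$$kE_0R^2=\mu^2(1+o(1)).\tag{10}$$

*Step 3: the likelihood ratio.* It suffices to consider subsequences along which $\mu\to\mu_0\in[0,\infty]$, and the case $\mu_0=\infty$ is trivial. Let $Z=R/f$ on $G_n$ and $Z=0$ elsewhere. By (8), (10), Lemma 2 and $E_0R=0$,

$$\sup|Z|\to0,\qquad E_PZ=O(k^{-3}),\qquad\limsup kE_PZ^2\le\mu_0^2 .$$

Pass to a further subsequence with $kE_PZ^2\to v\le\mu_0^2$. Let $Q'$ be the law with density $(1-Z)/(1-E_PZ)$ with respect to $P$. By (8), (9) and Lemma 2, the $k$-fold products of $Q$ and $Q'$ are within $O(k^{-2})$ in total variation. Under $P$, Lindeberg's theorem shows that the log likelihood ratio of the product of $Q'$ to that of $P$ satisfies

$$\sum\log(1-Z_i)+o(1)=-\sum Z_i-\tfrac12\sum Z_i^2+o_p(1)\to N(-v/2,v)$$

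in distribution. By Le Cam's first and third lemmas (van der Vaart (1998), Chapter 6), its limit under $Q'$ is $N(v/2,v)$. The Neyman–Pearson lemma now bounds the limiting power by $\bar\Phi(z_{1-\alpha}-\sqrt v)\le\bar\Phi(z_{1-\alpha}-\mu_0)$. ∎

**Proof of part 2.** Let $\sigma^2=2k\theta^2E(n)_2$ and $\Lambda=k\theta En$, so that $\sum EY_i(p)=\mu\sigma$. The two bounds defining $\epsilon$ give $\mu\le\epsilon^2\sigma/2$ and $\mu\le\epsilon\sqrt k$. Since $\liminf\mu>0$, condition (5) implies $\sigma/\ell^2\to\infty$ and $\kappa=o(k^{1/4})$. Using $b\le\kappa En$ and $(En)^2/2\le E(n)_2\le b^2$, we get, for large $k$,

$$b\theta\le k^{-1/4}\sigma,\qquad\Lambda\ge k^{1/4}\sigma.\tag{11}$$

*Step 1: the statistic at $p$.* We have $\pi(1-\pi)=\theta(1+O(\epsilon))$. By part 5 of Lemma 1, both $kEY_1(p)^2$ and $kVar\,Y_1(p)$ equal $\sigma^2(1+O(\epsilon))$.

For the fourth moment, condition on $(n,\pi)$ and let $\lambda=n\theta$. We have $Y(n,X;\pi)=\sum_{j\ne l}(\xi_j-\pi)(\xi_l-\pi)$. The nonzero terms in its fourth moment involve two, three or four distinct indices, so that moment is at most $C(\lambda^2+\lambda^4)$. The other two terms in (3) obey the same bound, because $n^2\delta^2\le\lambda$ and $E(X-n\pi)^4\le C(\lambda+\lambda^2)$. Hence

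$$\frac{kEY_1(p)^4}{\sigma^4}\le\frac{C(1+b^2\theta^2)}{\sigma^2}=o(\eta^4).$$

Lyapounov's theorem and Markov's inequality give

$$\frac{\sum Y_i(p)}\sigma-\mu\to N(0,1),\qquad\frac{V(p)}{\sigma^2}=1+o_p(1),\qquad\max_i|Y_i(p)|=o_p(\eta\sigma).\tag{12}$$

Also $Var\,N\le kbEn$, so $N/(kEn)\to1$ in probability and $\max n_i\le\kappa En=o_p(\eta N)$.

*Step 2: uniformity over $\mathcal I$.* The variables $u_i=X_i-n_ip$ are centered and satisfy $E(u_i^2\mid n_i)\le3n_i\theta$. Thus $X_+-Np=O_p(\sqrt\Lambda)$. If $p'\in\mathcal I$ and $y=|p'-p|$, then
$$Ny\le|X_+-Np|+\ell\sqrt{N(\theta+y)}.$$
So, with probability tending to one, every $p'\in\mathcal I$ satisfies $|p'-p|\le y_0$, where $y_0=3\ell\theta/\sqrt\Lambda=o(\theta)$.

Let $\zeta=y_0^2kE(n)_2/\sigma$. By (11), $\zeta=O(\ell^2k^{-1/4})$. First and second moments give

$$y_0^2\sum(n_i)_2=O_p(\zeta\sigma),\qquad y_0^2\sum(n_i-1)^2u_i^2=O_p(\zeta\sigma^2),$$
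$$y_0\Big|\sum(n_i-1)u_i\Big|=O_p\{\sqrt\zeta\,\sigma(1+\sqrt\mu)\}.$$

The last bound uses $k|E\{(n)_2\delta\}|\le\{kE(n)_2\,\mu\sigma\}^{1/2}$. By (3), uniformly in $p'\in\mathcal I$,

$$\sum\{Y_i(p')-Y_i(p)\}^2=o_p(\eta^2\sigma^2),\qquad\sum\{Y_i(p')-Y_i(p)\}=o_p\{\sigma(1+\sqrt\mu)\}.$$

With (11) and (12), this shows that the second condition in (4) holds throughout $\mathcal I$ with probability tending to one. Since $\mathcal I$ contains $\hat{\bar\pi}$ and so is nonempty, the first condition holds throughout $\mathcal I$ with probability $\bar\Phi(z_{1-\alpha}-\mu)+o(1)$. ∎

### D Proof of Theorem 4

**Lemma 3.** *Let the sizes be fixed, let $p_1\ge0$, and let $g_i\ge0$ be weights with $\bar g=\max g_i>0$. Put*
$$M=\min_{0\le x\le p_1}\sum g_i(n_i)_2(\pi_i-x)^2,\qquad s=p_1\Big(\sum g_i^2n_i^2\Big)^{1/2}.$$
*There is a constant $C_\beta$ such that, if $M\ge C_\beta(s+\bar g)$, then $\min_{0\le x\le p_1}\sum g_iY_i(x)\ge M/2$ with probability at least $1-\beta/2$.*

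*Proof.* Let $x^*$ attain $M$, and put
$$W=\sum g_i(n_i)_2,\qquad Z_0=\sum g_iY_i(x^*)-M,\qquad Z_1=\sum g_i(n_i-1)(X_i-n_i\pi_i).$$
By (3) and the minimality of $x^*$, for $0\le x\le p_1$,

$$\sum g_iY_i(x)\ge M+W(x-x^*)^2+Z_0-2(x-x^*)Z_1\ge M+Z_0-Z_1^2/W.$$

From $\pi_i\le x^*+|\pi_i-x^*|$ we get $g_i(n_i-1)\pi_i\le s+\sqrt{\bar gM}$. Hence $EZ_1^2/W\le s+\sqrt{\bar gM}$. Part 5 of Lemma 1 gives
$$EZ_0^2\le4s^2+4\bar gM+4M(s+\sqrt{\bar gM}).$$
Markov's inequality completes the proof. ∎

**The test.** Let $K=4/\alpha$, $J=1+\lfloor\log_2(b/a)\rfloor$, $m(x)=(b/x)^{1/2}k^{-1/4}$ and $\tilde p=2(X_++\log K)/N$. Define

$$A_1=\min_{0\le x\le\tilde p}\sum Y_i(x),\qquad A_2=\min_{0\le x\le\tilde p}\sum\frac{Y_i(x)}{n_i-1},\qquad B(m)=\sum_{i:\,n_i\le m}\frac{X_i(X_i-1)}{n_i}.$$

Reject if all $n_i\in[a,b]$ and at least one of the following holds:

$$A_1>Kb\tilde p\sqrt k,\qquad A_2>2KJk\tilde p,\qquad B(m(\tilde p))>2Kk\,m(\tilde p)\,\tilde p^{\,2}.$$

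**Level.** Under $H_0$, each of the following four statements fails with probability at most $1/K$.

1. *$\pi\le\tilde p$.* The variable $2^{-X_+}(1-\pi/2)^{-N}$ is a product of independent stopped nonnegative martingales, so its mean is at most one. Apply Markov's inequality.
2. *If all $n_i\le b$, then $\sum Y_i(\pi)\le Kb\pi\sqrt k$.* The martingales stopped at $\min(n_i,b)$ are centered and have variance at most $2b^2\pi^2$.
3. *If all $n_i\in[a,b]$, then $\sum Y_i(\pi)/(n_i-1)\le2KJk\pi$.* By (2), the $i$th term is at most $(X_i-n_i\pi)^2/n_i$. Optional stopping gives $E\{(X_i-n_i\pi)^2/n_i;\ t\le n_i<2t\}\le2\pi$, and $J$ such intervals cover $[a,b]$.
4. *$B(m(\pi))\le2Kk\,m(\pi)\pi^2$.* For every $n\le m$, we have $S_n(S_n-1)/n\le\sum_{t\le m}2\xi_tS_{t-1}/t$. The right side has mean at most $2m\pi^2$.

The function $m(x)$ decreases and $m(x)x^2$ increases. So the test accepts whenever all four statements hold, and its level is at most $\alpha$.

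**Power.** Consider an alternative with $\bar\pi\le p$ and $\|\boldsymbol\pi-\bar{\boldsymbol\pi}\|_{\mathbf n}^2=D$. Since $Np\ge1$, there is a constant $C_1\ge1$ such that $\tilde p\le p_1:=C_1p$ with probability at least $1-\beta/2$. On this event, replacing $\tilde p$ by $p_1$ can only decrease the three statistics and increase their thresholds. Put

$$m=m(p_1),\qquad\rho=kmp_1^2=\frac{bp_1\sqrt k}m=b^{1/2}p_1^{3/2}k^{3/4},$$
$$M_1=\min_{0\le x\le p_1}\sum(n_i)_2(\pi_i-x)^2,\qquad M_2=\sum_{i:\,n_i\le m}(n_i-1)\pi_i^2 .$$

Apply Lemma 3 with $g_i=1$, with $g_i=1/(n_i-1)$, and with $g_i=I(n_i\le m)/n_i$. In the last application take $0$ in place of $p_1$. The power is at least $1-\beta$ if, for a large constant $C'$, any one of the following holds:

$$M_1\ge C'(1+bp_1\sqrt k),\qquad D\ge C'(1/a+Jkp_1),\qquad M_2\ge C'(1/a+\rho).\tag{13}$$

The middle condition gives the third term in the minimum defining $r$. For the first term, note that $D\le\sum n_i(\pi_i-x)^2$ for every $x$, so $D\le2M_1/a$. Thus $D\ge2C'(1+bp_1\sqrt k)/a$ suffices.

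For the second term, suppose that $D\ge C(1/a+\rho)$ with $C$ large. If $m<a$, then $\rho>bp_1\sqrt k/a$ and the previous case applies. If $m\ge a$, splitting the groups at size $m$ gives
$$D\le2M_1/m+2M_2+\rho .$$
Hence the first or the third condition in (13) holds. This proves the upper bounds in parts 1 and 2, since $b^{1/2}p^{3/2}k^{3/4}\le pk$ when $bp\le\sqrt k$.

With fixed sizes, $\sum Y_i(\pi)/(n_i-1)$ has null mean zero and variance at most $4k\pi^2$. So the test $A_2>2K\tilde p\sqrt k$ has level $\alpha$, and Lemma 3 gives the upper bound in part 3.

**Lower bounds.** Let $p_0=p/2$ and $\theta=p_0(1-p_0)\ge p/4$. We use Lemmas 1 and 2 at the proportion $p_0$, and $E_0$ denotes expectation for Bernoulli$(p_0)$ outcomes. Let $c_0>0$ be a sufficiently small constant depending on $\alpha$ and $\beta$.

First take all $n_i=a$, with $\pi_1=p_0+c_0/a$ and all other $\pi_i=p_0$. Then $\bar\pi\le p$, and Park's distance is $c_0^2(1-1/k)/a$. The total variation distance from $H_0$ is at most $c_0$. Therefore $D^*\ge c/a$. This proves all the lower bounds when $bp\sqrt k<1$, so assume $bp\sqrt k\ge1$.

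Let $m_*=m(p)$ if $bp\le\sqrt k$, and $m_*=b\ell/\sqrt k$ otherwise, where $\ell=\log k$. In both cases $m_*\le b$. Put

$$m=\max(a,\lceil m_*\rceil),\qquad y=\frac{c_0}{\sqrt k},\qquad\delta=\frac{\sqrt{yb\theta}}m .$$

For the alternative, assign each group independently to one of two equally likely classes:

$$(n_i,\pi_i)=(m,\ p_0-\delta)\qquad\text{or}\qquad(n_i,\pi_i)=(b,\ p_0+\delta m/b).$$

Let $f_-$ and $f_+$ be the likelihood ratios of these two binomial laws to $Binomial(m,p_0)$ and $Binomial(b,p_0)$. We claim that $\delta\le p_0/2$ and

$$E_0\max(f_--2,0)\le Ck^{-3},\qquad E_0I(f_+<1/2)\le Ck^{-3}.\tag{14}$$

If $bp\le\sqrt k$, then $\delta^2\le c_0\theta p$ and $m^2\delta^2\le c_0$. Hence $f_-\le e^{2m\delta}\le2$ and $f_+\ge1-2m\delta\ge1/2$ everywhere.

If $bp>\sqrt k$, then $m\theta\ge\ell/4$, $m\delta^2/\theta\le c_0/\ell$ and $y\le c_0/\ell$. With $\omega=2\sqrt{c_0}$, these give $\delta\le\omega\theta\varrho_m$ and $\delta m/b\le\omega\theta\varrho_b$. The claim then follows from Lemma 2.

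All the proportions are at most $p$. With probability tending to one as $k\to\infty$, each class contains at least $k/3$ groups, and then

$$\|\boldsymbol\pi-\bar{\boldsymbol\pi}\|^2_{\mathbf n}\ge\frac{km\delta^2}6=\frac{c_0b\theta\sqrt k}{6m}.\tag{15}$$

For the null hypothesis, let all $\pi_i=p_0$. Each group stops at $m$ with probability $\min(f_-/2,1)$ and otherwise continues to $b$. We also reveal the class under the alternative and the decision under the null hypothesis. This matters only if $m=b$, and it can only increase the distance between the two laws.

Relative to equally likely classes with Bernoulli$(p_0)$ outcomes, the null densities are $q_-=\min(f_-,2)$ and $q_+=2-E_0(q_-\mid S_b)$. By (14), $q_-$ is within $Ck^{-3}$ of $f_-$ in $L^1$, and $q_+$ is within $Ck^{-3}$ of

$$\tilde q=2-E_0(f_-\mid S_b)=1-\sum_{j=1}^b(-\delta)^j\frac{(m)_j}{(b)_j}h_j(b).$$

The coefficient of $h_1(b)$ is $\delta m/b$, exactly as in $f_+$. Since $(m)_j/(b)_j\le(m/b)^j$,

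$$\|\tilde q-f_+\|_2^2\le4\sum_{j\ge2}\Big(\frac{\delta m}b\Big)^{2j}\binom bj\theta^{-j}\le4\sum_{j\ge2}\frac{y^j}{j!}\le4y^2 .$$

Comparing both square roots with that of $\max(\tilde q,0)$ gives

$$(\sqrt{q_+}-\sqrt{f_+})^2\le2|q_+-\tilde q|+5(\tilde q-f_+)^2+I(f_+<1/2).$$

The squared Hellinger distance for one group is therefore at most $C(y^2+k^{-3})$, with $C$ absolute. For $k$ groups, the total variation distance is at most $C(c_0+k^{-1})$. For small $c_0$ and large $k_0$, no level $\alpha$ test can have power $1-\beta$ at all alternatives satisfying (15). Thus

$$D^*\ge c\,\frac{bp\sqrt k}{\max(a,m_*)}.$$

Together with $D^*\ge c/a$, this gives the lower bounds in parts 1 and 2. For part 3, use the same constructions with $b$ replaced by $a$. All null sample sizes then equal $a$, and the bound becomes $c\,(1/a+p\sqrt k)$. ∎
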